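# THE ENTROPY THRESHOLD FOR EFFICIENT ESTIMATION IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS WITH A SYMMETRIC CONVEX NUISANCE CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semiparametric generalized linear models whose nonparametric component lies in an arbitrary uniformly bounded, symmetric, convex class. The linear covariates are bounded and conditionally nondegenerate, and the remaining covariate has a bounded density with respect to a given distribution. No smoothness of the design is assumed. We show that the parametric component can be estimated at the rate $n^{-1/2+o(1)}$, uniformly for each bound on the density, if and only if a trimmed $L_2$ entropy exponent of the class is at most 2. Equivalently, the nonparametric component must be estimable at the rate $n^{-1/4+o(1)}$ once a set of vanishing probability is discarded. If the exponent is below 2 and the class has dense span, we construct an efficient estimator. For closed translation invariant classes on the torus whose span contains the trigonometric polynomials, an exponent above 2 makes every estimator fail to be root-$n$ consistent at a Baire-generic fixed distribution.

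## 1. Introduction.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Here $X=(W,Z)$, where $W\in R^J$ and $Z$ takes values in a measurable space $\mathcal Z$. Given $X$, the response has density $p_{\theta_0(X)}$ with respect to a measure $\nu$, where

$$p_\theta(y)=\exp\{b_1(\theta)y+b_2(\theta)\},\qquad \theta_0(X)=W^T\alpha_0+g_0(Z).\tag{1}$$

The functions $b_1$ and $b_2$ are known, and $g_0$ belongs to a known class $\mathcal G$. We ask which classes $\mathcal G$ allow $\alpha_0$ to be estimated at the parametric rate when the dependence of $W$ on $Z$ is unknown and may be arbitrarily rough.

The question comes from Chen (1995). His Theorem 3 states that a regression spline estimator of $\alpha_0$ is efficient when $g_0$ has smoothness $p>d/2$ on $[0,1]^d$. Most results of this kind also require the least favorable direction, a weighted regression of $W$ on $Z$, to be smooth [see Severini and Wong (1992) and Mammen and van de Geer (1997)]. Chen assumes only that the design density is bounded above and below. His condition $p>d/2$ therefore concerns the nuisance class alone. One would like to know what it becomes for a general class, and whether it is necessary.

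Fix a probability measure $P$ on $\mathcal Z$, and write $\|\cdot\|$ for the norm of $L_2(P)$. For a measurable set $A$, let $N(\epsilon,A)$ be the smallest size of a subset of $\mathcal G$ that is an $\epsilon$-net of $\mathcal G$ in the seminorm $\|g1_A\|$. Define the *trimmed entropy exponent*

$$\rho=\sup_{\delta>0}\ \limsup_{\epsilon\to0}\frac{\log^+H(\epsilon,\delta)}{\log(1/\epsilon)},\qquad H(\epsilon,\delta)=\inf_{P(A^c)\le\delta}\log N(\epsilon,A).\tag{2}$$

The ordinary exponent $\rho_0\ge\rho$ is obtained by putting $\log N(\epsilon,\mathcal Z)$ in place of $H(\epsilon,\delta)$. For a Hölder ball under Lebesgue measure, $\rho_0=d/p$.

Suppose that $\mathcal G$ is bounded, symmetric and convex, that $W$ is bounded and nondegenerate given $Z$, and that $Z$ has a bounded density with respect to $P$. We prove that the threshold is $\rho=2$, for every such class, every $P$ and every smooth link. Below the threshold there are uniformly valid confidence intervals that are asymptotically no longer than the information bound prescribes. Above it, for some bound on the density, every estimator loses a power of $n$ in the worst case, along a subsequence of sample sizes.

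The second assertion is the main contribution. Its only hypothesis on the size of $\mathcal G$ is a lower bound on covering numbers. The class need not contain localized functions, and $P$ is given in advance.

Section 2 discusses earlier work. The estimator is defined in Section 3, and the results are stated in Section 4. Section 5 collects the lemmas, Section 6 proves the theorems, and Section 7 gives the construction behind the lower bounds.

## 2. Remark on the $n^{-1/4}$ condition.

A standard sufficient condition for root-$n$ inference is that the nuisance functions be estimated faster than $n^{-1/4}$ [Chernozhukov et al. (2018)]. Balancing methods can dispense with a rate for the second nuisance function. Athey, Imbens and Wager (2018) showed this for sparse linear models, and Hirshberg and Wager (2021) for Donsker classes. In the partially linear model, Gu, Yin, Cai and Fan (2026) obtained a remainder of the order of the approximation error plus the squared critical radius of the local Rademacher complexity. They do not need a consistent estimate of $E(W\mid Z)$.

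Less is known about necessity. Ritov and Bickel (1990) showed that the information bound of the partially linear model need not be attainable. Lower bounds are available for particular classes, such as Hölder balls [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)] and approximately sparse models [Bradic, Chernozhukov, Newey and Zhu (2019)]. The bounds of Balakrishnan, Kennedy and Wasserman (2023) concern full $L_2$ neighborhoods of pilot estimates. Those of Gu (2026) and Hu and Simchi-Levi (2026) concern the worst class with prescribed approximation and stochastic errors. These results exhibit hard classes. They leave open whether a given class of large entropy could be easy because of its geometry. Theorem 2 shows that a bounded symmetric convex class cannot be, unless its entropy is confined to sets of small probability.

We use the idea of Robins et al. (2009) that correlated perturbations of the regression and of the design can imitate a change in the target. Their perturbations are independent bumps on disjoint cells, so the likelihood factorizes. A general class has no such cells, and we replace them in three steps.

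First, a fixed point argument spreads the entropy of $\mathcal G$ over a set of probability bounded away from zero. This is a change of density in the spirit of Maurey (1974). Second, we condition a prior on artificial observations until further observations scarcely move its mean. This adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Third, we average independent copies of the conditioned prior, which makes the covariance between the two perturbations nearly nonrandom.

The estimator belongs to the family of balancing methods cited above. It balances truncated chaining increments, a device familiar from Ossiander (1987). As a result it needs only $L_2(P)$ entropy, and applies to classes whose Rademacher complexity does not tend to zero.

## 3. The proposed estimate.

We impose the following conditions on the family and on the parameters.

**CONDITION 1.** For every real $\theta$, $p_\theta$ is a probability density. The functions $b_1,b_2$ have three continuous derivatives. With $b_3=-b_2'/b_1'$, both $b_1'$ and $b_3'$ are positive.

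Under $p_\theta$ the mean is $b_3(\theta)$, the variance is $b_3'(\theta)/b_1'(\theta)$, and the Fisher information is $\iota(\theta)=b_1'(\theta)b_3'(\theta)$. Since the range of $b_1$ is open, $Y$ has an exponential moment, uniformly over compact sets of $\theta$. Concavity of the log-likelihood is not required.

**CONDITION 2.** The vector $\alpha_0$ lies in $[-c_0,c_0]^J$ for a known $c_0>0$. The class $\mathcal G$ is convex, satisfies $\mathcal G=-\mathcal G$, and consists of measurable functions bounded by 1 in absolute value.

Any other uniform bound reduces to 1 by rescaling $\theta$.

Suppose that $\rho<\infty$, and fix $r>\rho$. Put

$$\epsilon_l=2^{-l}n^{-1/(2+r)},\qquad s_n=\max\{n^{-2/(2+r)},\,n^{-1/r}\}.$$

Let $l_*$ be the first $l\ge0$ with $\epsilon_l\le n^{-1/r}$. Lemma 1 provides sets $A_n$ with $P(A_n)\to1$ and, for $0\le l\le l_*$, $\epsilon_l$-nets $\mathcal N_l\subset\mathcal G$ on $A_n$ with $\log|\mathcal N_l|\le\epsilon_l^{-r}$. Observations with $Z_i\notin A_n$ are discarded.

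Let $m=\lfloor n/\log n\rfloor$. The pilot estimate $\tilde\theta(X)=W^T\tilde\alpha+\tilde g(Z)$ minimizes

$$\sum_{i\le m}1_{A_n}(Z_i)\{Y_i-b_3(W_i^T\alpha+g(Z_i))\}^2$$

over $g\in\mathcal N_0$ and over $\alpha$ in a grid of mesh $1/n$ in $[-c_0,c_0]^J$.

Write $\sum'$ for summation over the $i>m$ with $Z_i\in A_n$. Set $\|f\|_n^2=n^{-1}\sum'f(X_i)^2$ and $\tilde\theta_i=\tilde\theta(X_i)$. Denote by $[f]_l$ the function $f1\{|f|\le n^{1/2}\epsilon_l^{1+r/2}\}$. The functions to be balanced are

$$\mathcal R_0=\{f-\tilde g:\ f\in\mathcal N_0,\ \|f-\tilde g\|_n\le\epsilon_0\log n\},$$

$$\mathcal R_l=\{[f-f']_l:\ f\in\mathcal N_l,\ f'\in\mathcal N_{l-1},\ \|(f-f')1_{A_n}\|\le3\epsilon_l\},\qquad1\le l\le l_*.$$

Choose vectors $\gamma_i\in R^J$ to minimize $\sum'|\gamma_i|^2/\iota(\tilde\theta_i)$ subject to

$$\frac1n\sum{}'\gamma_iW_i^T=I,\qquad|\gamma_{ij}|\le\log n,\qquad\Big|\frac1n\sum{}'\gamma_{ij}f(Z_i)\Big|\le s_n\log^2n\tag{3}$$

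for all $i,j$ and all $f\in\bigcup_l\mathcal R_l$. This problem separates into one quadratic program for each coordinate $j$. Finally, define

$$\hat\alpha=\tilde\alpha+\frac1n\sum{}'\gamma_i\frac{Y_i-b_3(\tilde\theta_i)}{b_3'(\tilde\theta_i)},\qquad\hat V=\frac1n\sum{}'\frac{\gamma_i\gamma_i^T}{\iota(\tilde\theta_i)}.\tag{4}$$

If (3) is infeasible, take $\hat\alpha=\tilde\alpha$ and $\hat V=I$. The nets may be exponentially large, and we make no claim about computation.

## 4. Main results.

Fix $0<c_1\le1/6$. The only assumption on the design is the following.

**CONDITION 3.** Almost surely $W\in[-1,1]^J$ and $\operatorname{Cov}(W\mid Z)\ge c_1I$. The distribution of $Z$ has a density with respect to $P$ that is at most $c_2$.

Conditions 1 and 2 are in force throughout. Let $\mathcal M(c_2)$ be the set of all choices of $\alpha_0$, $g_0\in\mathcal G$ and a design satisfying Condition 3. An asymptotic statement holds *uniformly* if it holds along every sequence in $\mathcal M(c_2)$. Define

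$$h(Z)=\frac{E\{\iota(\theta_0(X))W\mid Z\}}{E\{\iota(\theta_0(X))\mid Z\}},\qquad\Sigma=E\big[\iota(\theta_0(X))\{W-h(Z)\}\{W-h(Z)\}^T\big].$$

The matrix $\Sigma^{-1}$ is the information bound in Chen (1995). Its eigenvalues are bounded away from zero and infinity on $\mathcal M(c_2)$.

**THEOREM 1.** *Let $\rho<r<\infty$. For every $c_2$, the estimator (4) has the following properties.*

(a) *Uniformly, $\hat\alpha-\alpha_0=O_p(n^{-1/2}+s_n\log^3n)$.*

(b) *If $r<2$, then uniformly*

$$\hat V^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\to N(0,I)\ \text{ in distribution},\qquad\hat V_{jj}\le(\Sigma^{-1})_{jj}+o_p(1),\quad 1\le j\le J.$$

(c) *If $r<2$ and the span of $\mathcal G$ is dense in $L_2(P)$, then at every fixed member of $\mathcal M(c_2)$,*

$$\sqrt n(\hat\alpha-\alpha_0)=\frac{\Sigma^{-1}}{\sqrt n}\sum_{i=1}^n\{W_i-h(Z_i)\}\,b_1'(\theta_0(X_i))\{Y_i-b_3(\theta_0(X_i))\}+o_p(1).$$

*In particular, the limit distribution is $N(0,\Sigma^{-1})$.*

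The next theorem is the converse.

**THEOREM 2.** *If $2<\rho\le\infty$, there are $c_2<\infty$ and $\eta>0$ such that*

$$\limsup_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\mathcal M(c_2)}\Pr\big(|\check\alpha-\alpha_0|>n^{-1/2+\eta}\big)\ge\frac12,\tag{5}$$

*where the infimum is over all estimators based on $n$ observations.*

Together, the two theorems show that the $n^{-1/4}$ condition is necessary and sufficient at the level of exponents, class by class.

**COROLLARY 1.** *The following statements are equivalent.*

(i) *For every $c_2$ and $\eta>0$, some estimator of $\alpha_0$ has error $O_p(n^{-1/2+\eta})$ uniformly on $\mathcal M(c_2)$.*

(ii) $\rho\le2$.

(iii) *In the model with $\alpha_0=0$ and $Z\sim P$, for every $\eta>0$ there are sets $A_n$ with $P(A_n)\to1$ and estimators $\hat g$, using only the observations with $Z_i\in A_n$, such that $\|(\hat g-g_0)1_{A_n}\|=O_p(n^{-1/4+\eta})$ uniformly over $g_0\in\mathcal G$.*

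In the proof of Theorem 2, the distribution of $Z$ is $P$ conditioned on a set that depends on $n$. For translation invariant classes this is unnecessary, and the failure occurs at fixed distributions.

Let $\mathcal Z=(R/\mathbb Z)^d$ with the uniform distribution $P$. Let $\mathcal S$ be the set of triples $(\alpha,g,f)$, where $\alpha\in[-c_0,c_0]^J$, $g\in\mathcal G$, and $f(w\mid z)\in[1/2,3/2]$ is a conditional density of $W$ with respect to the uniform distribution on $[-1,1]^J$. With $Z\sim P$, we have $\mathcal S\subset\mathcal M(1)$, and these designs satisfy Condition 2 of Chen (1995). Give $\mathcal S$ the product of the Euclidean and $L_2$ metrics, identifying functions that agree almost everywhere.

**THEOREM 3.** *Suppose that $\mathcal G$ is translation invariant on the torus.*

(a) *If $\rho_0>2$, then (5) holds with the supremum restricted to $\mathcal S$. Moreover, the statements of Corollary 1 are equivalent to $\rho_0\le2$, and to (iii) with $A_n=\mathcal Z$.*

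(b) *Suppose that $\rho_0>2$, that $\mathcal G$ is closed in $L_2(P)$, and that its span contains the trigonometric polynomials. Then there is $\eta>0$ such that, for every sequence of estimators $\check\alpha_n$, the set of points at which $n^{1/2-\eta}(\check\alpha_n-\alpha)\to0$ in probability is of the first category in the complete metric space $\mathcal S$.*

**REMARK 1.** For Hölder balls, Theorem 1 gives an efficient estimator when $p>d/2$. When $p<d/2$, Theorem 3 applied to the periodic ball shows that every estimator fails to be root-$n$ consistent at some fixed distribution. Chen's threshold is thus the correct one for the existence of an efficient estimator. We neither use nor confirm his theorem on the spline estimator itself. Its printed proof bounds the approximation bias only by $O(K^{-p})$, and this bound is negligible only when the number $K$ of knots per axis grows faster than $n^{1/(2p)}$.

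**REMARK 2.** Let $s$ be an integer with $d/2<s<d$. Consider the functions on $[0,1]^d$ that are bounded by 1 and lie in the unit ball of the Sobolev space $W_1^s$. This class has $\rho_0\le d/s<2$ [Birman and Solomjak (1967)], so Theorem 1 applies. However, narrow bumps of height 1 have arbitrarily small Sobolev norm. The class therefore fits any signs on any finite set, and its Rademacher complexity equals 1.

**REMARK 3.** Neither trimming nor convexity can be omitted. The class $\{g:|g|\le1,\ |g'(z)|\le e^{1/z}\}$ on $(0,1]$ has $\rho\le1$ but $\rho_0=\infty$. The nonconvex class of all measurable $\pm1$-valued functions on $[0,1]$ has $\rho=\infty$. Yet in the Gaussian model with unit variance, $J=1$ and $c_0=1/2$, it satisfies

$$E(e^{i\pi Y}\mid X)=-e^{-\pi^2/2}e^{i\pi\alpha_0W},$$

so that nonlinear least squares is root-$n$ consistent.

**REMARK 4.** At $\rho=2$ the results give the exponent $1/2$, but do not decide whether the exact rate $n^{-1/2}$ is attainable. For $\rho>2$ they do not identify the best exponent.

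## 5. Preliminary lemmas.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\epsilon$.

**LEMMA 1.** *If $r>\rho$, there are sets $A_n$ with $P(A_n)\to1$ such that $\log N(\epsilon_l,A_n)\le\epsilon_l^{-r}$ for $0\le l\le l_*$ and all large $n$.*

PROOF. Choose $r'\in(\rho,r)$ and put $x_j=\epsilon_0^{(r/r')^j}$. There is a fixed $j_*$ with $x_{j_*}\le\epsilon_{l_*}$ for large $n$. Fix $\delta>0$. By (2), for large $n$ and $1\le j\le j_*$ there is a set $A^{(j)}$ whose complement has probability at most $\delta/j_*$ and for which

$$\log N(x_j,A^{(j)})\le x_j^{-r'}=x_{j-1}^{-r}.$$

Their intersection $A$ has $P(A^c)\le\delta$. For $x_j\le\epsilon\le x_{j-1}$ it satisfies $\log N(\epsilon,A)\le x_{j-1}^{-r}\le\epsilon^{-r}$. Now let $\delta$ tend to zero sufficiently slowly. □

**LEMMA 2.** *Let $\Theta$ be a finite set of functions bounded by a fixed constant. Let $\tilde\theta$ minimize $\sum_{i\le m}1_A(Z_i)\{Y_i-b_3(\theta(X_i))\}^2$ over $\Theta$, and put $d^2(\theta)=E1_A(Z)(\theta-\theta_0)^2(X)$. Then*

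$$Ed^2(\tilde\theta)\le C\Big\{\min_\Theta d^2(\theta)+\frac{1+\log|\Theta|}m\Big\}.$$

PROOF. Put $\Delta=1_A\{b_3(\theta)-b_3(\theta_0)\}$. The excess loss $\Delta^2-2\Delta\{Y-b_3(\theta_0)\}$ has mean $E\Delta^2\asymp d^2(\theta)$. For $q\ge2$ its $q$th absolute moment is at most $q!\,C^qE\Delta^2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ each of the sample means is within

$$\tfrac12E\Delta^2+C(x+\log|\Theta|)/m$$

of its expectation. Compare $\tilde\theta$ with the minimizer of $d$, and integrate over $x$. □

Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**LEMMA 3.** *For each compact interval there is $x_0>0$ such that, for $\theta$ in the interval and any random variable $x$ with $|x|\le2x_0$,*

$$\mathrm{KL}(Ep_{\theta+x},\,p_\theta)\le C\{(Ex)^2+(Ex^2)^2\}.$$

PROOF. The first two derivatives of $x\mapsto p_{\theta+x}(y)/p_\theta(y)$ are bounded by $C(1+y^2)e^{Cx_0|y|}$. For small $x_0$ this function is uniformly bounded in $L_2(p_\theta)$. By Taylor's formula, $Ep_{\theta+x}/p_\theta-1$ has $L_2(p_\theta)$ norm at most $C(|Ex|+Ex^2)$. The square of this norm dominates the divergence. □

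For $0\le\omega\le1$, put $\|g\|_\omega^2=\int g^2\omega\,dP$, and let $N_\omega$ be the corresponding covering number of $\mathcal G$. The next lemma is the usual passage from global to local entropy [cf. Yang and Barron (1999)].

**LEMMA 4.** *Let $\beta>0$, and let $\epsilon$ be sufficiently small, depending only on $\beta$. If $\log N_\omega(\epsilon/2)\ge\epsilon^{-2-2\beta}$, there is a finite $F\subset\mathcal G$ with $\log|F|\ge\epsilon^{-2-\beta}$ such that $\|u\|_\omega\le\epsilon$ and $\|u-u'\|_\omega>\epsilon/4$ for all distinct $u,u'\in F$.*

PROOF. Let $M(x)$ be the supremum of the sizes of subsets of $\{u\in\mathcal G:\|u\|_\omega\le x\}$ whose mutual distances exceed $x/4$. Scaling toward zero shows that $M$ is nonincreasing. For $g'\in\mathcal G$, the map $g\mapsto(g-g')/2$ sends $\mathcal G$ into itself. Applying it to each ball of a cover of radius $2x$ gives $N_\omega(x/2)\le N_\omega(2x)M(x)$. Iterate over $x=4^j\epsilon$ and use $N_\omega(1)=1$. This yields

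$$\log N_\omega(\epsilon/2)\le\lceil\log_4(2/\epsilon)\rceil\log M(\epsilon),$$

and the lemma follows. □

Fix $\beta\in(0,1]$ and $C_0\ge1$. An *$\epsilon$-prior* consists of a function $\omega:\mathcal Z\to[\epsilon^2/3,1]$, a random label $\ell$ and a random function $G$ with two properties:

- Given $\ell$, $G$ is uniform on a finite set $F_\ell\subset\mathcal G$. Here $\log|F_\ell|\ge\epsilon^{-2-\beta}$, and distinct members of $F_\ell$ are more than $\epsilon/4$ apart in $\|\cdot\|_\omega$.
- The function $U=\omega^{1/2}G$ satisfies $EU(z)^2\le C_0\epsilon^2$ at every $z$.

The second property is a pointwise bound, whereas Lemma 4 gives only an integrated one.

**LEMMA 5.** *If $\rho>2$, there are $\beta$ and $C_0$ for which $\epsilon$-priors exist along a sequence $\epsilon\to0$.*

PROOF. There are $\delta\in(0,1/4)$, $\beta\in(0,1]$ and arbitrarily small $\epsilon$ with

$$H(\epsilon,2\delta)\ge\epsilon^{-2-2\beta}.\tag{6}$$

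Let $\Omega=\{\omega:0\le\omega\le1,\ \int(1-\omega)\,dP\le\delta\}$. This set is weakly compact in $L_2(P)$. For $\omega\in\Omega$, the set $A=\{\omega\ge1/2\}$ has $P(A^c)\le2\delta$ and $N_\omega(\epsilon/2)\ge N(\epsilon,A)$. Hence Lemma 4 supplies a finite $F$ with $\log|F|\ge\epsilon^{-2-\beta}$ and

$$\|u\|_\omega<2\epsilon,\qquad\|u-u'\|_\omega>\epsilon/4\qquad(u\ne u'\text{ in }F).\tag{7}$$

For fixed $F$, (7) defines a weakly open subset of $\Omega$. Finitely many such subsets, corresponding to $F_1,\dots,F_M$, cover $\Omega$. Let $\varphi=(\varphi_1,\dots,\varphi_M)$ be a continuous partition of unity subordinate to this cover.

For a probability vector $\pi\in R^M$, put

$$\Phi_\pi(z)=\epsilon^2+\sum_l\frac{\pi_l}{|F_l|}\sum_{u\in F_l}u(z)^2\in[\epsilon^2,2].$$

There is a unique $x=x(\pi)>0$ with $\int\Phi_\pi/(x+\Phi_\pi)\,dP=\delta$. It is continuous in $\pi$, and $x\ge\epsilon^2$ because $\delta<1/2$. The function $\omega_\pi=x/(x+\Phi_\pi)$ belongs to $\Omega$, is at least $\epsilon^2/3$, and depends continuously on $\pi$.

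By Brouwer's theorem there is a $\pi$ with $\pi=\varphi(\omega_\pi)$. For $\omega=\omega_\pi$, every $F_l$ with $\pi_l>0$ satisfies (7). Therefore

$$x\delta=\int\omega\Phi_\pi\,dP\le5\epsilon^2.$$

Draw $\ell$ from $\pi$. Then $EU(z)^2\le\omega(z)\Phi_\pi(z)\le x\le5\epsilon^2/\delta$ for every $z$. □

## 6. Proofs of the theorems.

### 6.1. *Proof of Theorem* 1.

All bounds in Steps 1–4 are uniform. We use the facts that $l_*=O(\log n)$, that $\epsilon_0^{-r}=n\epsilon_0^2$, and that

$$n^{-1/2}\epsilon_l^{1-r/2}\le Cs_n,\qquad0\le l\le l_*.\tag{8}$$

To verify (8), note that its left side is monotone in $l$, and check the two endpoints.

*Step 1: the pilot.* Lemma 2 gives $Ed^2(\tilde\theta)\le C\epsilon_0^2\log n$. Condition 3 gives $d^2(\tilde\theta)\ge c_1\Pr(Z\in A_n)|\tilde\alpha-\alpha_0|^2$. So a bound of the same order holds separately for the linear and nonparametric parts of $\tilde\theta-\theta_0$. Since the pilot is independent of the later observations,

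$$\|\tilde\theta-\theta_0\|_n^2+\|\tilde g-g_0\|_n^2=O_p(\epsilon_0^2\log n).\tag{9}$$

*Step 2: feasibility.* The vectors $\gamma_i^*=\iota(\theta_0(X_i))\{W_i-h(Z_i)\}$ are bounded and have mean zero given $Z_i$.

For $l\ge1$, we have $\log|\mathcal R_l|\le2\epsilon_l^{-r}$. Apply Bernstein's inequality with exponent $x=3\epsilon_l^{-r}$ and a union bound. With probability tending to one, for all $l\ge1$ and $f\in\mathcal R_l$,

$$\Big|\frac1n\sum{}'\gamma_i^*f(Z_i)\Big|\le C\Big\{\epsilon_l\sqrt{x/n}+n^{1/2}\epsilon_l^{1+r/2}x/n\Big\}\le Cs_n.$$

For $\mathcal R_0$, condition on the pilot and the $Z_i$. Hoeffding's inequality gives the simultaneous bound $C\epsilon_0(\log n)(\epsilon_0^{-r}/n)^{1/2}\le Cs_n\log n$.

Also $\Sigma_n=n^{-1}\sum'\gamma_i^*W_i^T=\Sigma+o_p(1)$. Thus the vectors $\Sigma_n^{-1}\gamma_i^*$ satisfy (3) with probability tending to one. Coordinatewise minimality and (9) give

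$$\hat V_{jj}\le(\Sigma^{-1})_{jj}+o_p(1).\tag{10}$$

The first constraint in (3) and the Cauchy–Schwarz inequality give $\hat V\ge cI$.

*Step 3: balance.* We claim that, for any nonrandom $g\in\mathcal G$ with $\sup|g-g_0|\le2\epsilon_0$,

$$\frac1n\sum{}'\gamma_i(g-\tilde g)(Z_i)=O_p(s_n\log^3n).\tag{11}$$

Let $f_l\in\mathcal N_l$ be within $\epsilon_l$ of $g$ on $A_n$, and write

$$g-\tilde g=(f_0-\tilde g)+\sum_{l=1}^{l_*}[f_l-f_{l-1}]_l+\Delta.$$

By (9), the first term belongs to $\mathcal R_0$ with probability tending to one. The $l$th summand belongs to $\mathcal R_l$. By (3), these terms contribute $O(s_n\log^3n)$.

The remainder $\Delta$ is nonrandom, and (8) gives

$$\int_{A_n}|\Delta|\,dP\le\epsilon_{l_*}+\sum_{l=1}^{l_*}\frac{9\epsilon_l^2}{n^{1/2}\epsilon_l^{1+r/2}}\le Cs_n\log n.$$

By Markov's inequality and the bound $|\gamma_{ij}|\le\log n$, it contributes $O_p(s_n\log^2n)$. This proves (11).

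*Step 4: parts (a) and (b).* Put $e_i=Y_i-b_3(\theta_0(X_i))$, and expand $b_3$ about $\tilde\theta_i$ in (4). The first constraint in (3) cancels $\tilde\alpha-\alpha_0$. The quadratic remainder is at most $C(\log n)\|\tilde\theta-\theta_0\|_n^2$. Hence (9) and (11) give

$$\hat\alpha-\alpha_0=\frac1n\sum{}'\frac{\gamma_ie_i}{b_3'(\tilde\theta_i)}+O_p(s_n\log^3n).\tag{12}$$

Given the pilot sample and all the $X_i$, the summands are independent and centered. The conditional covariance of $\sqrt n$ times the leading term is

$$\hat V+O\{(\log n)^2\|\tilde\theta-\theta_0\|_n\}=\hat V+o_p(1).$$

Its Lyapunov ratio is $O(n^{-1/2}\log^3n)$ with probability tending to one. Together with (10), this proves (a). If $r<2$, then $s_n\log^3n=o(n^{-1/2})$, and (b) follows.

*Step 5: part (c).* Now $s_n=\epsilon_0^2$. For $f\in\mathcal G$, apply (11) to $(1-\epsilon_0)g_0+\epsilon_0f$ and to $(1-\epsilon_0)g_0$, and subtract. This gives $n^{-1}\sum'\gamma_if(Z_i)=o_p(1)$.

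Since $n^{-1}\sum'|\gamma_i|^2=O_p(1)$, the same conclusion holds for every $f$ in the closed span of $\mathcal G$, and so for the coordinates of $h$. Thus $n^{-1}\sum'\gamma_i\{W_i-h(Z_i)\}^T=I+o_p(1)$. Expanding the square and using (10),

$$\frac1n\sum{}'\frac{|\gamma_i-\Sigma^{-1}\gamma_i^*|^2}{\iota(\theta_0(X_i))}=\operatorname{tr}\hat V-\operatorname{tr}\Sigma^{-1}+o_p(1)\le o_p(1).$$

We may therefore replace $\gamma_i/b_3'(\tilde\theta_i)$ in (12) by $\Sigma^{-1}\gamma_i^*/b_3'(\theta_0(X_i))$, because the difference has conditional variance $o_p(1/n)$. Restoring the omitted observations adds a centered term of variance $O\{m/n+P(A_n^c)\}/n$. This proves (c). □

### 6.2. *Proof of Theorem* 2.

Both lower bounds rest on the following proposition, which is proved in Section 7.

Fix a bounded function $\theta^*(X)$, a conditional distribution $Q^*(dw\mid z)$ on $[-1,1]^J$, and $\tau\in(0,1/4]$. Let $W^{(1)}$ be the first coordinate of $W$ and let $\mu(z)$ be its mean under $Q^*$. Put $W^\circ=W^{(1)}-\mu(Z)$, and let $\mathbf e$ be the first coordinate vector.

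**PROPOSITION 1.** *Suppose that $\epsilon$-priors exist along a sequence $\epsilon\to0$. For each small $\epsilon$ in this sequence there are an integer $n$, a number $a$, a set $B$ and a random pair of functions $(g,\psi)$, with $g\in\tau\mathcal G$ and $|\psi|\le\tau$, such that the following hold.*

(a) *We have $n\to\infty$, $a\to0$, $a\ge n^{-1/2+\beta/560}$ and $P(B)\ge c>0$.*

(b) *Draw $(g,\psi)$, and then draw $n$ independent observations with*

$$Z\sim P,\qquad W\mid Z\sim\{1+W^\circ\psi(Z)\}\,Q^*(dw\mid Z).$$

*Let $\mathbb P_0$ be the marginal law of the sample when $Y\mid X$ has parameter $\theta^*(X)$. Let $\mathbb P_1$ be its marginal law when that parameter is*

$$\theta^*(X)+1_B(Z)\{aW^\circ-g(Z)\}.$$

*Then the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

(c) *Suppose that $\mathcal Z$ is the torus, $P$ is uniform, $\omega=1$, $\ell$ is uniform on $\mathcal Z$, and $F_\ell=\{u(\cdot+\ell):u\in F\}$. Then one can take $B=\mathcal Z$.*

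By Lemma 5, the proposition applies when $\rho>2$. Take $\theta^*=0$, $Q^*$ uniform and $\tau=1/4$, so that $\mu=0$.

Retain the first $n'=\lfloor nP(B)/2\rfloor$ observations with $Z_i\in B$. They exist with probability tending to one, on an event independent of $(g,\psi)$. Given this event and $(g,\psi)$, they form an independent sample from model (1) with $Z\sim P(\cdot\mid B)$. The parameter $(\alpha_0,g_0)$ is $(0,0)$ under $\mathbb P_0$ and $(a\mathbf e,-g)$ under $\mathbb P_1$.

The conditional density of $W$ is at least half the uniform density, so $\operatorname{Cov}(W\mid Z)\ge I/6$. Thus all these laws belong to $\mathcal M(1/c)$.

Any estimator defines a test between $\mathbb P_0$ and $\mathbb P_1$ by choosing the nearer of $0$ and $a\mathbf e$. By (b), its error is at least $a/2$ with probability at least $1/2-o(1)$ under one of these laws. Finally, $a/2>(n')^{-1/2+\eta}$ for $\eta=\beta/600$ and small $\epsilon$. □

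### 6.3. *Proof of Corollary* 1.

Theorem 2 shows that (i) implies (ii). Theorem 1(a), with $r$ slightly larger than 2, gives the converse. For such $r$, Lemmas 1 and 2 give an estimate of $g_0$ on $A_n$ with error $O_p(n^{-1/(2+r)})$. So (ii) implies (iii).

Suppose that $\rho>2$ and $P(A_n)\to1$. Take $\epsilon$ satisfying (6) and $n=\lfloor\epsilon^{-4-\beta/2}\rfloor$. For small $\epsilon$, Lemma 4 applies with $\omega=1_{A_n}$ and gives a set $F$. By Lemma 3, the law of the retained observations under each $u\in F$ has divergence at most $Cn\epsilon^2=o(\log|F|)$ from their law under $g_0=0$.

By Fano's inequality, every estimator has error greater than $\epsilon/8$ on $A_n$, for some $u\in F$, with probability tending to one. Since $\epsilon\asymp n^{-1/(4+\beta/2)}$, (iii) fails. □

### 6.4. *Proof of Theorem* 3.

If $\rho_0>2$, Lemma 4 applies with $\omega=1$ for some $\beta\in(0,1]$ and arbitrarily small $\epsilon$. Translate its set $F$ by a uniform $\ell$. Then $EU(z)^2\le\epsilon^2$ for every $z$, so we obtain an $\epsilon$-prior of the form in Proposition 1(c). The argument of Section 6.2 with $B=\mathcal Z$ proves (5) on $\mathcal S$.

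Consequently (i) implies $\rho_0\le2$, which implies (ii). The argument of Section 6.3 without trimming shows that $\rho_0\le2$ is equivalent to (iii) with $A_n=\mathcal Z$. This proves (a).

For (b), put $\eta=\beta/600$ and

$$\mathcal E_N=\big\{(\alpha,g,f)\in\mathcal S:\ \Pr(|\check\alpha_n-\alpha|>n^{-1/2+\eta})\le1/4\text{ for all }n\ge N\big\}.$$

For fixed $n$, the law of the sample is continuous on $\mathcal S$ in total variation. Together with Fatou's lemma, this shows that $\mathcal E_N$ is closed. The set in (b) is contained in $\bigcup_N\mathcal E_N$, so it suffices to show that $\mathcal E_N$ has empty interior.

Suppose that it has an interior point. Replace $f$ by a Fejér mean in $z$, and move the resulting triple slightly toward $(0,0,1)$. This gives an interior point $(\alpha^*,g^*,f^*)$ of $\mathcal E_N$ such that, for some $\delta>0$,

$$|\alpha_j^*|<c_0,\qquad g^*\in(1-\delta)\mathcal G,\qquad\tfrac12+\delta\le f^*\le\tfrac32-\delta,$$

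and such that the conditional mean $\mu$ is a trigonometric polynomial. The span of $\mathcal G$ is $\bigcup_{t>0}t\mathcal G$, so $a\mu\in\tau\mathcal G$ for any fixed $\tau$ and all small $a$.

Apply Proposition 1 at this point, with $B=\mathcal Z$. The laws $\mathbb P_0$ and $\mathbb P_1$ are mixtures over the triples

$$\big(\alpha^*,\ g^*,\ f^*(1+W^\circ\psi)\big)\quad\text{and}\quad\big(\alpha^*+a\mathbf e,\ g^*-a\mu-g,\ f^*(1+W^\circ\psi)\big),$$

respectively. If $\tau$ is small and then $\epsilon$ is small, all these triples belong to $\mathcal E_N$. Since $a>2n^{-1/2+\eta}$, the estimator $\check\alpha_n$ gives a test with both error probabilities at most $1/4$. This contradicts Proposition 1(b). □

## 7. Proof of Proposition 1.

Throughout this section $\epsilon$ is small, and constants may depend on $\beta$, $C_0$, $\tau$ and $\sup|\theta^*|$. Put

$$\Lambda=\epsilon^{-\beta/56},\qquad L=\log(1/\epsilon),\qquad S=\epsilon^{-4}\Lambda^{39},\qquad R=\lceil\Lambda^{16}\rceil.$$

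Thus $\log|F_\ell|\ge\epsilon^{-2}\Lambda^{56}$, and every power of $L$ is $o(\Lambda)$.

### 7.1. *Conditioning the prior.*

Call $t$ a *level* if $t\in\{1/2,1/4,\dots,t_0\}$, where $t_0$ is the power of 2 in $(\epsilon/64,\epsilon/32]$. There are $O(L)$ levels. Define

$$\phi_t(x)=\operatorname{sign}(x)\min\{1,(|x|-t)_+/t\}.$$

Summing over the levels gives

$$\Big|x-\sum_tt\phi_t(x)\Big|\le t_0,\qquad|x|\le1.\tag{13}$$

A *reading of level $t$ at $z$* is a pair $(\xi,\zeta)$ whose components are independent given $U$. The first equals $\operatorname{sign}U(z)$ with probability $|\phi_t(U(z))|$ and is zero otherwise. The second has distribution $N(U(z),t^2)$. By Markov's inequality,

$$\Pr(\xi\ne0)\le C_0\epsilon^2/t^2.\tag{14}$$

The entropy of $\xi$ is therefore at most $CL\epsilon^2/t^2$. The mutual information between $U$ and $\zeta$, given $\ell$, is at most $EU(z)^2/(2t^2)$. Hence one reading carries information at most $CL\epsilon^2/t^2$ about $U$, given $\ell$.

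In a *round*, we draw a fresh sequence of independent points from $P$. For each level $t$, we take a reading of that level at each of the first $\lceil St^2\rceil$ points. All readings are independent given $U$ and the points. Let $\mathcal D_q$ consist of $\ell$ and the first $q$ rounds, and put $\bar U_q=E(U\mid\mathcal D_q)$.

Since $St_0^2\ge1$, the information in $R$ rounds is at most

$$CRS\epsilon^2L^2\le C\epsilon^{-2}\Lambda^{55}L^2=o(\epsilon^{-2}\Lambda^{56}).$$

Given $\ell$, the possible values of $U$ are more than $\epsilon/4$ apart in $L_2(P)$. Fano's inequality, applied given $\ell$ and then averaged, shows that $\|U-\bar U_q\|>\epsilon/8$ with probability at least $1/2$. Thus

$$E\|U-\bar U_q\|^2\ge\epsilon^2/128,\qquad0\le q\le R.\tag{15}$$

On the other hand, $(\bar U_q)$ is a martingale in $L_2(P)$, and $E\|U\|^2\le C_0\epsilon^2$. Its increments are orthogonal, so there is a nonrandom $q<R$ with

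$$E\|\bar U_{q+1}-\bar U_q\|^2\le C_0\epsilon^2/R.\tag{16}$$

Fix this $q$, and write $\mathcal D=\mathcal D_q$ and $\bar U=\bar U_q$. By (15) and (16), $U$ remains uncertain given $\mathcal D$, while one more round scarcely changes its conditional mean.

### 7.2. *Choice of the set and the level.*

Put

$$v(z)=E\{U(z)-\bar U(z)\}^2,\qquad\Gamma_t(z)=E\big[\{U(z)-\bar U(z)\}\phi_t(U(z))\big].$$

We have $v\le C_0\epsilon^2$ everywhere. By (15), the set $B_0=\{v\ge\epsilon^2/256\}$ has probability at least $1/(256C_0)$. On $B_0$ we have $t_0\le\sqrt v/2$, so (13) gives

$$\sum_tt\Gamma_t(z)\ge v(z)-t_0\sqrt{v(z)}\ge\epsilon^2/512.$$

For $z\in B_0$, let $t(z)$ be the smallest level maximizing $t\Gamma_t(z)$, and put $\Gamma(z)=\Gamma_{t(z)}(z)$. Since there are $o(\Lambda)$ levels, $t(z)\Gamma(z)\ge\epsilon^2/\Lambda$.

Recall that $t(z)\in[\epsilon/64,1/2]$, that $\omega(z)\in[\epsilon^2/3,1]$, and that $\Lambda$ is a fixed power of $1/\epsilon$. Hence $B_0$ splits into a bounded number of sets, on each of which $t(z)$ and $\omega(z)^{1/2}$ vary by a factor of at most $\Lambda$. One of them, $B$, has $P(B)\ge c$. There are numbers $t_1\in[\epsilon/64,1/2]$ and $\omega_1\le1$ such that, on $B$,

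$$t_1\le t(z)\le\Lambda t_1,\qquad\omega_1\le\omega(z)\le\Lambda^2\omega_1,\qquad\Gamma(z)\ge\frac{\epsilon^2}{\Lambda^2t_1}.\tag{17}$$

In the setting of part (c), the joint law of the label, the function and the rounds is invariant under translation. So $v$ and all the $\Gamma_t$ are constant, and we can take $B=B_0=\mathcal Z$. This proves (c).

### 7.3. *The two perturbations.*

Define

$$\vartheta=\frac{\epsilon^2}{t_1^2},\quad k=\Big\lceil\frac{\Lambda^8}\vartheta\Big\rceil,\quad n=\lceil St_1^2\rceil,\quad a=\frac{\epsilon^2}{\Lambda^{19}t_1},\quad\sigma^2=\frac{\epsilon^2}{\Lambda^{16}k}.$$

Since $\vartheta\le64^2$, these satisfy

$$\Lambda^8\le k\vartheta\le C\Lambda^8,\qquad\sigma^2\le\Lambda^{14}a^2,\qquad\Lambda\le na^2\le2\Lambda,\qquad a\le\Lambda^{-1}.\tag{18}$$

Also $n\to\infty$ and $n\le\epsilon^{-5}$. Hence $\Lambda\ge n^{\beta/280}$, and (a) follows.

Take $k$ independent copies $(G_j,U_j,\mathcal D^j,\bar U^j)$ of $(G,U,\mathcal D,\bar U)$, and set

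$$g=\frac{\omega_1^{1/2}}{\Lambda^8k}\sum_{j=1}^k\{G_j-E(G_j\mid\mathcal D^j)\}.$$

Each conditional mean is a finite convex combination of members of $\mathcal G$. So $g\in2\Lambda^{-8}\mathcal G\subset\tau\mathcal G$. For $z\in B$,

$$g(z)=\frac{\kappa(z)}k\sum_j\{U_j(z)-\bar U^j(z)\},\qquad\kappa(z)=\Lambda^{-8}\Big\{\frac{\omega_1}{\omega(z)}\Big\}^{1/2}\in[\Lambda^{-9},\Lambda^{-8}].$$

Put $\lambda(z)=a/\{\kappa(z)\Gamma(z)\}$. By (17), $0<\lambda(z)\le\Lambda^{-8}$.

Now draw $Z_1,\dots,Z_n$ independently from $P$. If $Z_i\in B$, take a fresh reading $(\xi_{ij},\zeta_{ij})$ of each $U_j$, of level $t(Z_i)$ at $Z_i$. Define

$$x_{ij}=\xi_{ij}-E(\xi_{ij}\mid\mathcal D^j,Z_i),\qquad T_i=\lambda(Z_i)\sum_jx_{ij}.$$

If $Z_i\notin B$, put $T_i=0$. Let $\bar T_i$ be the nearest point to $T_i$ in $[-\tau,\tau]$, and draw $W_i$ from $(1+W^\circ\bar T_i)Q^*(dw\mid Z_i)$.

Let $\psi(z)$ be the mean of $\bar T_i$ given the $k$ copies and $Z_i=z$. Then $|\psi|\le\tau$. Given the copies, the $X_i$ are independent and have the law described in (b). Under $\mathbb P_1$ the parameter of $Y_i$ is $\theta^*(X_i)+D_i$, where

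$$D_i=1_B(Z_i)\{aW_i^\circ-g(Z_i)\}.$$

### 7.4. *An auxiliary law.*

We modify $\mathbb P_1$ so that the responses depend on the $U_j$ only through the readings. Put

$$\hat D_i=1_B(Z_i)\Big[aW_i^\circ-\frac{\kappa(Z_i)}k\sum_j\{\zeta_{ij}-\bar U^j(Z_i)\}\Big].$$

Given the copies and the $X$'s, the differences $\hat D_i-D_i$ are independent centered normal variables. Their variances are $\varsigma_i^2=1_B(Z_i)\kappa(Z_i)^2t(Z_i)^2/k$. Using $t(z)^4\le t(z)^2\le\Lambda^2t_1^2$, we get

$$\varsigma_i^4\le\frac{t_1^2}{\Lambda^{30}k^2}=\frac{\sigma^2}{\Lambda^{14}k\vartheta}\le\frac{\sigma^2}{\Lambda^{16}}\le\frac{a^2}{\Lambda^2}.\tag{19}$$

Also $|g|\le2\Lambda^{-8}$, and $Eg(z)^2\le C\sigma^2$ on $B$. Together with (18) and (19), this gives

$$E\hat D_i^4\le C(a^4+\Lambda^{-16}\sigma^2)\le Ca^2\Lambda^{-2}.\tag{20}$$

Take $x_0$ from Lemma 3, for an interval containing a neighborhood of the range of $\theta^*$. For small $\epsilon$, $|D_i|\le x_0/2$. Let $D_i'$ be the nearest point to $\hat D_i$ in $[-x_0,x_0]$. Let $\mathbb P'$ be the law of the sample when $Y_i$ is drawn with parameter $\theta^*(X_i)+D_i'$.

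We have $|D_i'-D_i|\le|\hat D_i-D_i|$, and $D_i'=\hat D_i$ unless $|\hat D_i-D_i|>x_0/2$. So, given the copies and the $X$'s, both the mean and the second moment of $D_i'-D_i$ are $O(\varsigma_i^2)$. Apply Lemma 3 at $\theta^*(X_i)+D_i$. Conditional independence and (19) give

$$\mathrm{KL}(\mathbb P',\mathbb P_1)\le Cna^2\Lambda^{-2}\le C/\Lambda.\tag{21}$$

From now on we work under the construction of $\mathbb P'$. Let $\mathcal H_i$ be generated by all the $\mathcal D^j$, all the $Z$'s, and the readings, covariates and responses of the observations other than the $i$th. Let $\mathcal F_i$ be generated by $\mathcal H_i$ and $W_i$.

The $X$'s have the same law under $\mathbb P'$ and $\mathbb P_0$. The chain rule and convexity of the divergence therefore give

$$\mathrm{KL}(\mathbb P',\mathbb P_0)\le\sum_iE\,\mathrm{KL}\big(E[p_{\theta^*(X_i)+D_i'}\mid\mathcal F_i],\ p_{\theta^*(X_i)}\big).$$

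Note that $|D_i'|\le|\hat D_i|$, that $|D_i'-\hat D_i|\le\hat D_i^2/x_0$, and that $E(\hat D_i\mid\mathcal F_i)=E(D_i\mid\mathcal F_i)$. By Lemma 3,

$$\mathrm{KL}(\mathbb P',\mathbb P_0)\le C\sum_i\Big[E\{E(D_i\mid\mathcal F_i)\}^2+E\hat D_i^4\Big].\tag{22}$$

It remains to prove that

$$E\{E(D_i\mid\mathcal F_i)\}^2\le Ca^2\Lambda^{-2}.\tag{23}$$

### 7.5. *Proof of* (23).

Fix $i$. Since $D_i=0$ when $Z_i\notin B$, all quantities below are set to zero on that event. Abbreviate

$$g=g(Z_i),\quad T=T_i,\quad\bar T=\bar T_i,\quad u_j=U_j(Z_i)-\bar U^j(Z_i),\quad x_j=x_{ij},$$

and write $\langle\cdot\rangle=E(\cdot\mid\mathcal H_i)$. Bayes' formula for the additional observation $W_i$ gives

$$E(D_i\mid\mathcal F_i)=\frac{W_i^\circ(a-\langle g\bar T\rangle)+a(W_i^\circ)^2\langle\bar T\rangle-\langle g\rangle}{1+W_i^\circ\langle\bar T\rangle}.$$

Here $|W_i^\circ|\le2$, so the denominator is at least $1/2$. Moreover $|\bar T|\le|T|$ and $|T-\bar T|\le T^2/\tau$. The left side of (23) is thus at most a constant times

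$$E\langle g\rangle^2+E(\langle gT\rangle-a)^2+a^2ET^2+Eg^2T^4.\tag{24}$$

We record three facts.

First, given the $Z$'s, the pairs $(u_j,x_j)$ are independent and identically distributed with mean zero. By (14), (17) and the definition of $\Gamma$, their conditional moments satisfy

$$Eu_j^2\le C\epsilon^2,\qquad Ex_j^2\le C\vartheta,\qquad|x_j|\le2,\qquad Eu_jx_j=\Gamma(Z_i).\tag{25}$$

Second, for $l\ne i$, the pair $(W_l,Y_l)$ is generated from the $\mathcal D^j$, from $Z_l$ and from the readings at $Z_l$, using independent randomness. These pairs can therefore be omitted from the conditioning in $\langle\cdot\rangle$. Apart from the $Z$'s, what remains consists of separate data for each copy. Thus the pairs $(u_j,x_j)$ are independent given $\mathcal H_i$. Furthermore, given the $Z$'s, the triples $(\langle u_j\rangle,\langle x_j\rangle,\langle u_jx_j\rangle)$ are independent and identically distributed with mean $(0,0,\Gamma(Z_i))$.

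Third, every level $t\ge t_1$ is read at the first $n$ points of a round. Hence the points $Z_l$, $l\ne i$, together with the readings of $U_j$ at them, can be realized as a part of round $q+1$ for that copy. The point $Z_i$ is independent of these and has distribution $P$. Jensen's inequality and (16) yield

$$E\langle u_j\rangle^2\le C_0\epsilon^2/R.\tag{26}$$

We now bound the four terms of (24). By the second fact and (26),

$$E\langle g\rangle^2\le\frac{C\epsilon^2}{\Lambda^{16}kR}\le C\sigma^2\Lambda^{-16}.$$

For the second term, the identity $a=\kappa\lambda\Gamma$ gives

$$\langle gT\rangle-a=\frac{\kappa(Z_i)\lambda(Z_i)}k\Big[\sum_j\{\langle u_jx_j\rangle-\Gamma(Z_i)\}+\sum_{j\ne j'}\langle u_j\rangle\langle x_{j'}\rangle\Big].$$

Given the $Z$'s, the first sum has second moment at most $Ck\epsilon^2$, by (25). The second sum has conditional second moment at most $2k^2$ times the product of the conditional second moments of $\langle u_1\rangle$ and $\langle x_1\rangle$. The latter is at most $C\vartheta$. Using (26) and (18),

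$$E(\langle gT\rangle-a)^2\le\frac C{\Lambda^{32}k^2}\Big(k\epsilon^2+\frac{k^2\vartheta\epsilon^2}R\Big)\le C\sigma^2\Lambda^{-16}.$$

For the third term, $ET^2\le C\Lambda^{-16}k\vartheta\le C\Lambda^{-8}$.

For the fourth, expand $(\sum_ju_j)^2(\sum_jx_j)^4$ given the $Z$'s, and group the six factors according to their index. A group with a single factor has mean zero. By (25), after summation over its index, any other group contributes at most

- $Ck\vartheta$ if it contains no $u$;
- $Ck\epsilon\sqrt\vartheta$ if it contains one $u$;
- $Ck\epsilon^2$ if it contains both.

If the two $u$'s share a group, there are at most two further groups. If they do not, there is at most one further group. Since $k\vartheta\ge1$, the total in either case is at most $Ck\epsilon^2(k\vartheta)^2$. Therefore

$$Eg^2T^4\le\frac{Ck\epsilon^2(k\vartheta)^2}{\Lambda^{48}k^2}\le C\sigma^2\Lambda^{-16}.$$

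By (18), $\sigma^2\Lambda^{-16}\le a^2\Lambda^{-2}$, which proves (23).

Finally, (20), (22) and (23) give $\mathrm{KL}(\mathbb P',\mathbb P_0)\le Cna^2\Lambda^{-2}\le C/\Lambda$. With (21) and Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is $O(\Lambda^{-1/2})$. This proves (b). □
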